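# ON THE CHOICE OF THE MOLLIFIER IN STOCHASTIC DISCONTINUOUS OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The unconstrained stochastic mollifier gradient method is analyzed with steps $k^{-p}$ and smoothing radii $k^{-q}$, where $q>0$ and $1/2+2q<p<1$. For a Gaussian mollifier and the usual forward difference estimate, we prove that almost surely the averaged values converge and every cluster point is mollifier stationary. The objective need only be measurable and bounded below, with a fourth moment bound on sample increments that allows jumps. In dimension at least two, no other centered, rapidly decreasing mollifier of bounded variation has this property. For each of them there is a bounded continuous function on which the method, started at a late iteration in a suitable open set, circles forever through nonstationary points with high probability. In dimension at least three, the Gaussian method can also cycle if its random estimate is replaced by the exact gradient.

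## 1 Introduction

Performance indicators of systems with failures, thresholds or discrete decisions have jumps, and their gradients give little guidance to a search procedure. A general remedy is to average the indicator with a probability density, called a mollifier, and to follow random estimates of the averaged gradient. To solve the original problem, one shrinks the mollifier during the search.

Ermoliev, Norkin and Wets [8] and Ermoliev and Norkin [7] gave this approach a foundation. For a strongly lower semicontinuous function, the averaged functions epi-converge, and zero is a mollifier subgradient at every local minimizer. These results do not depend on the shape of the mollifier. In [7] the uniform and the normal densities appear as alternatives, and the selection of suitable mollifiers is left for further study.

We ask whether the shape of the mollifier can decide if the search procedure converges at all. Shrinking the mollifier changes the function being minimized, and may raise the local minimum in which the current point lies. Can these small rises carry the point uphill, so that it runs down the same slope again and again?

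For Lipschitz functions, Gupal [9] proved that the cluster points of bounded trajectories are Clarke stationary if the stationary values form a countable set (see [7], Theorem 3.1). Discontinuous functions were treated by Gupal and Norkin [10]. For Borel objectives and a compactly supported mollifier, Miasojedow and Zakrzewski [14] show that a bounded trajectory has *some* mollifier stationary cluster point. For the Gaussian mollifier, Andrieu, Chopin, Fincato and Gerber [1] show that the averaged gradients tend to zero along a subsequence. They also assert this for the whole sequence, but Section 4.3 gives a counterexample to that assertion.

We show that the answer separates the Gaussian mollifiers from all others in a natural class. With a Gaussian mollifier and the forward difference estimate of [7], *every* cluster point is stationary, under a growth bound but without continuity or any condition on stationary values. With any other mollifier of the class, in dimension at least two, the method can cycle even on a continuous function. In particular, "some" cannot be replaced by "every" in the result of [14].

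Several ingredients have precedents. The special behavior of extrema under Gaussian averaging is known in scale-space theory (Koenderink [13], Babaud et al. [2]), and the heat equation is used in smoothing methods by Iwakiri et al. [11]. Escape from saddle points by noise was studied by Pemantle [16]. We borrow the comparison of two trajectories from Jin et al. [12], and the use of the estimate's own noise in directions of negative curvature from Daneshmand et al. [4]. Nonconvergent subgradient trajectories, produced by other mechanisms, were constructed by Daniilidis and Drusvyatskiy [5] and Ríos-Zertuche [17].

Section 2 describes the method and the quantity that governs its convergence. Section 3 treats Gaussian mollifiers, and Section 4 presents the cycles. Section 5 lists open questions. The longer proofs are collected in Section 6.

## 2 Stochastic Mollifier Gradient Method

### 2.1 Mollifiers and the search procedure

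We minimize a Borel function $F:R^n\to R$ such that
$$\inf F>-\infty,\qquad |F(x)-F(y)|\le L(1+|x-y|). \tag{1}$$
Given a random vector $\eta$ with density $\psi$, the averaged functions are
$$F_\theta(x)=\mathbf E F(x+\theta\eta),\qquad 0<\theta\le1 .$$
The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1** *A density $\psi$ is* admissible *if it has mean zero, its distributional gradient $D\psi$ is a finite measure, and both $\psi$ and $|D\psi|$ have finite moments of all orders. It is* regular *if, in addition, its second derivatives are measures with finite absolute moments of all orders.*

Uniform densities on centered cubes and balls are admissible. Centered normal densities, centered $C^2$ densities with compact support, and the kernel of [14] are regular.

If $\psi$ is regular, or if $\psi$ is admissible and $F$ is continuous, then $F_\theta$ is continuously differentiable and
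$$\nabla F_\theta(x)=-\frac1\theta\int [F(x+\theta z)-F(x)]\,D\psi(dz),\qquad |\nabla F_\theta|\le \frac C\theta . \tag{2}$$
For regular $\psi$, one more differentiation of the kernel shows that $\nabla F_\theta$ has Lipschitz constant $C/\theta^2$.

Write $F^k=F_{\theta_k}$. The method starts at a given point $x^{k_0}$, $k_0\ge1$, and has the form
$$x^{k+1}=x^k-\rho_k\xi^k,\qquad k\ge k_0, \tag{3}$$
$$\mathbf E[\xi^k|\mathcal F_k]=\nabla F^k(x^k),\qquad \mathbf E[|\xi^k|^2|\mathcal F_k]\le C_0\theta_k^{-2}, \tag{4}$$
$$\rho_k=k^{-p},\qquad\theta_k=k^{-q},\qquad q>0,\quad \tfrac12+2q<p<1, \tag{5}$$
where $\mathcal F_k$ is the history before step $k$. The finite difference estimates of [7] and [14] satisfy (4) for bounded sample functions. Conditions (5) give $\sum\rho_k=\infty$ and $\sum\rho_k^2\theta_k^{-4}<\infty$.

**Definition 2.2** ([8]) *The set $\partial_\psi F(x)$ of mollifier subgradients consists of the cluster points of all sequences $\nabla F^k(y^k)$ with $y^k\to x$. The stationary set is $X^*=\{x\,|\ 0\in\partial_\psi F(x)\}$.*

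### 2.2 The cost of shrinking the mollifier

Changing the radius raises the current value by
$$\pi_k=F^{k+1}(x^{k+1})-F^k(x^{k+1}).$$
For regular $\psi$, the Lipschitz bound on $\nabla F^k$ and (4) give
$$\mathbf E[F^{k+1}(x^{k+1})|\mathcal F_k]\le F^k(x^k)-\rho_k|\nabla F^k(x^k)|^2+C\rho_k^2\theta_k^{-4}+\mathbf E[\pi_k^+|\mathcal F_k]. \tag{6}$$
The next two statements follow by standard arguments.

**Proposition 2.1** *Let $\psi$ be regular, and assume (1), (3)–(5) and $\sum_k\mathbf E\pi_k^+<\infty$. Then almost surely*

*(a) $\sum_k\rho_k|\nabla F^k(x^k)|^2<\infty$;*

*(b) $F^k(x^k)$ has a finite limit;*

*(c) every cluster point of $\{x^k\}$ belongs to $X^*$.*

**Proof.** We use the theorem of Robbins and Siegmund [18]: if nonnegative adapted variables satisfy $\mathbf E[V_{k+1}|\mathcal F_k]\le V_k-d_k+e_k$ and $\sum e_k<\infty$ a.s., then a.s. $V_k$ converges and $\sum d_k<\infty$. Applied to (6) with $V_k=F^k(x^k)-\inf F$, it gives (a) and (b).

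The martingale series $\sum\rho_k(\xi^k-\nabla F^k(x^k))$ converges a.s. Suppose that a cluster point $x$ is not in $X^*$. Then there are $r,c>0$ such that $|\nabla F^k|\ge c$ on the ball $U$ of radius $2r$ about $x$, for all large $k$. By (a), the sum of $\rho_k|\nabla F^k(x^k)|$ over the indices with $x^k\in U$ is finite. Hence, after a sufficiently late visit within distance $r$ of $x$, the trajectory never leaves $U$. This contradicts (a), since $\sum\rho_k=\infty$. □

**Corollary 2.1** *Let $\psi$ be regular, and assume (1), (3)–(5). Suppose that $|F(x)-F(y)|\le w(|x-y|)$, where $w$ is concave, nondecreasing and satisfies the Dini condition $\int_0^1w(r)r^{-1}dr<\infty$. Then (a)–(c) hold almost surely.*

**Proof.** We have
$$\partial_\theta F_\theta(x)=-\frac1\theta\int[F(x+\theta z)-F(x)]\operatorname{div}(z\psi(z))\,dz$$
and $w(\theta|z|)\le(1+|z|)w(\theta)$. Thus $\sum|\pi_k|\le C\int_0^1w(\theta)\theta^{-1}d\theta$. □

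Under (1) alone, this calculation gives only $|\pi_k|\le C/k$, which is not summable. Whether the rises really accumulate depends on the mollifier.

## 3 Gaussian Mollifiers

Let $\eta$ be normal with mean zero and positive definite covariance $\Gamma$. Let $F(x)=\mathbf Ef(x,\omega)$, where $f$ is jointly measurable and integrable in $\omega$, and assume
$$\inf F>-\infty,\qquad\big(\mathbf E|f(x,\omega)-f(y,\omega)|^4\big)^{1/4}\le L(1+|x-y|). \tag{7}$$
This implies (1) and holds for every bounded $f$. We use the estimate
$$\xi_\theta(x,\eta,\omega)=\frac1\theta[f(x+\theta\eta,\omega)-f(x,\omega)]\,\Gamma^{-1}\eta, \tag{8}$$
where $\eta$ and $\omega$ are independent. For $\Gamma=I$ it is formula (25) of [7]; see also Nesterov and Spokoiny [15]. It satisfies (4).

**Theorem 3.1** *Assume (5) and (7). Let $\xi^k=\xi_{\theta_k}(x^k,\eta^k,\omega^k)$ in (3), where the pairs $(\eta^k,\omega^k)$ are independent copies of $(\eta,\omega)$. Then, for every $k_0$ and every starting point, $\sum\mathbf E\pi_k^+<\infty$. Consequently (a)–(c) hold almost surely.*

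The proof, in Section 6.1, rests on two facts about the scaled Hessian $H_\theta=\theta^2\nabla^2F_\theta$. The first is the heat equation
$$\theta\,\partial_\theta F_\theta=\operatorname{tr}(\Gamma H_\theta). \tag{9}$$
It shows that decreasing $\theta$ raises the value only where there is negative curvature. The second is that the estimate (8) is necessarily noisy in every direction of nonzero curvature.

**Proposition 3.1** *Under (7), for all $x$, all $\theta\le1$ and all unit vectors $e$,*
$$\operatorname{Var}\langle e,\theta\xi_\theta(x,\eta,\omega)\rangle\ge c\,\langle e,H_\theta(x)e\rangle^4 .$$

**Proof.** Put $Y=f(x+\theta\eta,\omega)-f(x,\omega)$, $W=\langle e,\Gamma^{-1}\eta\rangle$ and $\varkappa=\mathbf EW^2$. Differentiation of the normal density gives
$$K:=\langle e,H_\theta(x)e\rangle=\mathbf E[Y(W^2-\varkappa)].$$
Write $YW=m+Z$, where $m=\mathbf E[YW]$, and let $\sigma^2=\mathbf EZ^2$. This is the variance to be estimated.

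Let $0<t\le1$. Since $W$ is symmetric, the Cauchy–Schwarz inequality gives
$$\big|\mathbf E[Y(W^2-\varkappa);|W|>t]\big|=\big|\mathbf E[Z(W-\varkappa/W);|W|>t]\big|\le C\sigma t^{-1/2}.$$
The event $|W|\le t$ contributes at most $Ct^{1/2}$, because $\mathbf EY^2\le C$. Therefore $|K|\le C(\sigma t^{-1/2}+t^{1/2})$, and we may take $C\ge\sup|K|$. If $K\neq0$, the choice $t=(K/2C)^2$ gives $\sigma\ge K^2/4C^2$. □

Thus a trajectory cannot stay at a point where its value is rising. The proof shows that it loses more by leaving such points than it gains while near them.

## 4 Cycling Trajectories

### 4.1 Traps in position and scale

A non-Gaussian average of a fixed profile can have a nondegenerate local minimum jointly in position and scale.

**Proposition 4.1** *Let $\zeta$ be a real random variable with a non-normal density and finite moments of all orders. There are $\varphi\in C_c^\infty(R)$ and $\kappa\in R$ such that*
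$$\Phi(v,\tau)=\mathbf E\,\varphi\big(e^\tau(v+\kappa+\zeta)-\kappa\big)$$
*satisfies*
$$\Phi_v=\Phi_\tau=\Phi_{v\tau}=0,\qquad\Phi_{vv}>0,\qquad\Phi_{\tau\tau}>0\qquad\text{at }(0,0). \tag{10}$$

**Proof.** Consider the matrices
$$M(\varphi)=\mathbf E\left[\varphi''(\zeta)\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}\right],\qquad\text{where }\ \mathbf E\varphi'(\zeta)=\mathbf E\zeta\varphi'(\zeta)=0.$$
They form a linear space. Suppose that none is positive definite. By separation, they are all orthogonal to a nonzero positive semidefinite matrix. Hence there are a nonzero polynomial $Q\ge0$ of degree at most two and an affine function $l$ such that
$$\mathbf E[Q(\zeta)\varphi''(\zeta)]=\mathbf E[l(\zeta)\varphi'(\zeta)]\qquad\text{for all }\varphi\in C_c^\infty .$$
This is Stein's identity for the Pearson family (see Diaconis and Zabell [6]).

If $\varrho$ is the density of $\zeta$, the identity says that the distribution $(Q\varrho)'+l\varrho$ is constant. Its values on the dilates $\phi(\cdot/T)$ of a test function remain bounded as $T\to\infty$, so the constant is zero. On each component of $\{Q>0\}$, therefore, $Q\varrho$ is a multiple of $\exp(-\int l/Q)$.

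If $Q$ is constant, then $\varrho$ is normal, which is excluded. Otherwise $Q$ has degree two and at most one real zero, so each component is unbounded. Since $l/Q=O(1/|z|)$, a nonzero multiple would give $\varrho(z)\ge c|z|^{-C}$ near an infinite end of the component. The moment assumption then forces $\varrho=0$, a contradiction.

So we may choose $\varphi$ with $M(\varphi)$ positive definite. Put $\kappa=-\mathbf E\zeta\varphi''(\zeta)/\mathbf E\varphi''(\zeta)$. At the origin $\Phi_v=\Phi_\tau=0$, and
$$\Phi_{vv}=\mathbf E\varphi''(\zeta)>0,\qquad\Phi_{v\tau}=\mathbf E(\zeta+\kappa)\varphi''(\zeta)=0,\qquad\Phi_{\tau\tau}=\mathbf E(\zeta+\kappa)^2\varphi''(\zeta)>0.\quad\square$$

**Example 4.1** For $\zeta$ uniform on $[-1,1]$, take $\kappa=0$ and $\varphi(z)=z^4-\frac65z^2$ on $[-2,2]$. Near the origin,
$$\Phi(v,\tau)=e^{4\tau}\big(v^4+2v^2+\tfrac15\big)-\tfrac65e^{2\tau}\big(v^2+\tfrac13\big),$$
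and (10) holds with $\Phi_{vv}=\Phi_{\tau\tau}=8/5$.

Now consider a narrowing channel with cross-section $\varphi$. Its average has a local minimum where the width of the channel matches the radius of the mollifier. As the radius decreases, this minimum travels along the channel, and it can carry the current point up a slope.

### 4.2 Non-Gaussian mollifiers

**Definition 4.1** *A trajectory $\{x^k\}$* cycles *if it is bounded, the values $F^k(x^k)$ have no limit, and its cluster points include an arc near which $F$ is smooth with $\nabla F\ne0$ and $\nabla F^k\to\nabla F$ uniformly.*

The points of this arc do not belong to $X^*$. A cycling trajectory therefore violates both (b) and (c).

**Theorem 4.1** *Let $n\ge2$, and let $\psi$ be admissible and not normal. There is a bounded function $F$ with*
$$|F(x)-F(y)|\le\frac{C}{\log(1/|x-y|)},\qquad 0<|x-y|\le\tfrac12, \tag{11}$$
*which has the following property. Fix $p,q$ as in (5), a constant $C_0$ and $\delta>0$. For every sufficiently large $k_0$ there is a nonempty open set of points $x^{k_0}$ from which any procedure (3)–(5) cycles with probability at least $1-\delta$.*

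The construction is given in Section 6.2. One function serves for all exponents and all estimates (4), so neither a smaller $q$ nor a larger sample removes the cycle.

The modulus $C/\log^{\beta}(1/r)$ satisfies the Dini condition when $\beta>1$. Thus, for regular non-normal mollifiers, Corollary 2.1 and Theorem 4.1 locate the threshold for convergence at $\beta=1$. Theorems 3.1 and 4.1 also give a characterization.

**Corollary 4.1** *Let $n\ge2$, let $\psi$ be admissible, and fix $p,q$ as in (5). The following are equivalent:*

*(i) $\psi$ is normal;*

*(ii) for every bounded continuous $F$ there is an estimate satisfying (4) such that, for all $k_0$ and $x^{k_0}$, almost surely every cluster point of (3) belongs to $X^*$.*

### 4.3 Exact Gaussian gradients

Theorem 3.1 does not extend to all estimates (4). Its proof needs the noise supplied by Proposition 3.1.

**Theorem 4.2** *Let $n\ge3$, and let $\psi$ be standard normal. There is a bounded $F$ satisfying (11) such that, for all $p,q$ as in (5), the deterministic iteration $x^{k+1}=x^k-\rho_k\nabla F^k(x^k)$, $k\ge1$, cycles from some point $x^1$. In particular, $\limsup_k|\nabla F^k(x^k)|>0$.*

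This is proved in Section 6.3. Part 2 of Theorems 1 and 2 of [1], in the version of December 2025, asserts that $\nabla F^k(x^k)\to0$ under hypotheses that include this example. In the notation of [1], it has $\alpha=0$, $\iota=p$ and $\kappa=2q$. That assertion therefore needs further assumptions. The subsequence results of [1] are not affected.

## 5 Conclusions

The optimality condition of [7], [8] holds whatever the shape of the mollifier, but convergence of the search procedure depends on it. Under (5), every regular mollifier works for Dini continuous objectives that are bounded below. In dimension at least two, only the normal densities among admissible mollifiers work for all bounded continuous objectives. With the estimate (8), they also work for discontinuous expectations satisfying (7).

We have not proved that the points $x^k$ themselves converge. We have also not treated central differences, heavy-tailed mollifiers, or projection onto a constraint set. The last case seems the most interesting, since a constraint can hold a point in a region of negative curvature, where by (9) even a Gaussian mollifier may raise its value.

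## 6 Appendix

### 6.1 Proof of Theorem 3.1

**Step 1. Rises and curvature.** Differentiating the normal density and using (1), we get $\|\nabla^jF_\theta\|\le C\theta^{-j}$ for $1\le j\le4$. Together with (9), this gives
$$\|H_\theta\|\le C,\qquad\|H_\theta(x)-H_{\theta'}(x')\|\le C\big(|x-x'|/\theta+|\log(\theta/\theta')|\big). \tag{12}$$
Let $\Lambda_k=\max\{0,-\lambda_{\min}(H_{\theta_k}(x^k))\}$. By (9) and (12),
$$\pi_k=-\int_{\theta_{k+1}}^{\theta_k}\operatorname{tr}\big(\Gamma H_\theta(x^{k+1})\big)\frac{d\theta}\theta\le\frac Ck\Big(\Lambda_{k+1}+\frac1k\Big). \tag{13}$$
It suffices to prove that $\sum\mathbf E\Lambda_k/k<\infty$.

**Step 2. A block of iterations.** Put $d=1-p+2q\in(0,1/2)$. For large $N$, set
$$h=\rho_N/\theta_N^2=N^{d-1},\qquad a=N^{-d/25},\qquad r=a^5,\qquad m=\lceil a^{-2}/h\rceil .$$
Then $h\le a^{25}$ and $m/N\le2a^{23}$. In Steps 2 and 3 we condition on $\mathcal F_N$. The constants do not depend on $N$ or $x^N$.

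For $0\le i\le m$, define
$$u_i=\frac{x^{N+i}-x^N}{\theta_N},\qquad h_i=\frac{\rho_{N+i}}{\theta_N^2},\qquad g_i(u)=\theta_N\nabla F^{N+i}(x^N+\theta_Nu).$$
Then
$$u_{i+1}=u_i-h_i(g_i(u_i)+\zeta_i),$$
where the $\zeta_i$ are martingale differences with bounded conditional fourth moments, by (7). Moreover, $h/2\le h_i\le h$ and $a^{-2}/2\le\sum_{i<m}h_i\le2a^{-2}$. With $H=H_{\theta_N}(x^N)$, (12) gives
$$\|Dg_i(u)-H\|\le Cr\qquad\text{for }|u|\le r. \tag{14}$$

Introduce
$$D=\sum_{i<m}h_i|g_i(u_i)|^2=\sum_{k=N}^{N+m-1}\rho_k|\nabla F^k(x^k)|^2,\qquad P_N=\mathbf P\big(\max_{i\le m}|u_i|>r\big).$$
The Cauchy–Schwarz and Doob inequalities give $\mathbf E\max_{i\le m}|u_i|^2\le Ca^{-2}(\mathbf ED+h)$. Hence
$$P_N\le Ca^{-12}(\mathbf ED+h). \tag{15}$$

**Step 3. Escape.** We claim that
$$\Lambda_N\ge a\quad\Longrightarrow\quad P_N\ge ca^8. \tag{16}$$
Let $\lambda=\Lambda_N\ge a$, and choose a unit vector $e$ with $He=-\lambda e$. Run an independent copy $u_i'$ of the block, with noise $\zeta'_i$. Let $\nu$ be the first $i\le m$ at which either copy is outside the ball $|u|\le r$, and put $\nu=\infty$ if there is none. Since $\mathbf P(\nu\le m)\le2P_N$, we may assume that $\mathbf P(\nu>m)\ge1/2$.

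Define the nonrandom quantities
$$\Pi_i=\prod_{l<i}(1+h_l\lambda),\qquad A_i=\frac{I-h_iH}{1+h_i\lambda},\qquad S^2=\sum_{i<m}h_i^2\,\Pi_{i+1}^{-2}.$$
For large $N$ we have $\|A_i\|\le1$, $A_ie=e$, $S\ge h/2$ and $\Pi_m\ge\exp(1/(4a))$.

For $i<\nu$, (14) gives $g_i(u_i)-g_i(u_i')=(H+E_i)(u_i-u_i')$ with $\|E_i\|\le Cr$. Set $w_0=0$ and
$$w_{i+1}=A_iw_i-\mathbf 1_{\{i<\nu\}}\Big(\frac{h_i}{1+h_i\lambda}E_iw_i+\frac{h_i}{\Pi_{i+1}}(\zeta_i-\zeta_i')\Big). \tag{17}$$
Then $w_i=(u_i-u_i')/\Pi_i$ for $i\le\min(\nu,m)$.

Burkholder's inequality [3] implies $\|\sum X_i\|_4^2\le C\sum\|X_i\|_4^2$ for martingale differences $X_i$, where $\|\cdot\|_4$ is the $L^4$ norm. Unrolling (17), and using that the $A_i$ are nonrandom contractions, we obtain
$$\max_{i\le m}\|w_i\|_4\le CS+Ca^3\max_{i\le m}\|w_i\|_4 .$$
Therefore $\max_{i\le m}\|w_i\|_4\le CS$.

The scalar product of (17) with $e$ gives $\langle e,w_m\rangle=-M+R$, where
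$$M=\sum_{i<m}\mathbf 1_{\{i<\nu\}}\frac{h_i}{\Pi_{i+1}}\langle e,\zeta_i-\zeta_i'\rangle,\qquad\|R\|_4\le Ca^3S .$$
For $i<\nu$, (12) gives $\langle e,H_{\theta_{N+i}}(x^{N+i})e\rangle\le-a/2$. By Proposition 3.1 and the independence of the copies, the conditional variance of $\langle e,\zeta_i-\zeta_i'\rangle$ is then at least $ca^4$. Thus $\mathbf EM^2\ge ca^4S^2\,\mathbf P(\nu>m)$. Since $a^3=o(a^2)$, it follows that $\mathbf E|w_m|^2\ge ca^4S^2$.

On $\{\nu>m\}$ we have $|w_m|\le2r/\Pi_m=o(a^2S)$. Consequently
$$ca^4S^2\le\mathbf E[|w_m|^2;\nu\le m]\le\|w_m\|_4^2\,\mathbf P(\nu\le m)^{1/2}\le CS^2P_N^{1/2},$$
which proves (16).

**Step 4. Summation.** If $\Lambda_N<a$ and the block stays in the ball, then $\Lambda_{N+i}\le Ca$ by (12). In every case $\Lambda_{N+i}\le C$. Together with (16), this gives
$$\mathbf E[\Lambda_{N+i}|\mathcal F_N]\le C(a+a^{-8}P_N),\qquad i\le m.$$
Using (15) and taking full expectations, we find
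$$\sum_{k=N}^{N+m-1}\frac{\mathbf E\Lambda_k}k\le C\frac mN\big(a+a^{-20}(\mathbf ED+h)\big)\le C\sum_{k=N}^{N+m-1}k^{-1-d/25}+Ca^3\,\mathbf ED. \tag{18}$$

Divide the indices $k\ge N_0$ into consecutive blocks of this kind, with sums $D_0,D_1,\dots$. Add the expectations of (6) over the first $J$ blocks. By (13), (18) and $F^k\ge\inf F$,
$$\sum_{l<J}\mathbf ED_l\le C(N_0)+CN_0^{-3d/25}\sum_{l<J}\mathbf ED_l ,$$
where the second constant does not depend on $N_0$, and neither constant depends on $J$. For large $N_0$ the last term can be absorbed on the left. Hence $\sum_l\mathbf ED_l<\infty$, and (18) gives $\sum\mathbf E\Lambda_k/k<\infty$. The theorem follows from (13) and Proposition 2.1. □

### 6.2 Proof of Theorem 4.1

Some one-dimensional projection of $\eta$ is not normal. After a rotation, we may assume that it is $\eta_2$. Apply Proposition 4.1 with $\zeta=\eta_2$.

Fix a small $\gamma\in(0,1)$ and put $\alpha=8(1+|\kappa|)\gamma$. By (10) and Taylor's formula, there is $\mu>0$ such that, in the rectangle $|v|\le\alpha$, $|\tau|\le\gamma$,
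$$\operatorname{sign}(v)\,\Phi_v\ge\mu\ \text{ if }|v|\ge\alpha/2,\qquad\operatorname{sign}(\tau)\,\Phi_\tau\ge\mu\ \text{ if }|\tau|\ge\gamma/2. \tag{19}$$
The function $F$ will depend only on $(x_1,x_2)$.

**Step 1. A closed track.** Take a smooth simple closed plane curve containing $[-3,4]\times\{0\}$. In a tubular neighborhood of it, use the periodic arc length $z$ and the signed distance $y$ as coordinates, chosen to agree with $(x_1,x_2)$ along this segment.

Choose smooth periodic functions $b$ and $\beta\ge0$ such that
$$|b'|\le\mu/2,\qquad b'<0\ \text{outside }(\tfrac14,\tfrac34),\qquad\beta=0\ \text{on }[-3,4],\qquad\int_{\{\beta>0\}}\frac{\beta}{|b'|}\,dz=\log4 ,$$
the integral being over one period. Let $B\in C_c^\infty(R^2)$ equal $b(z)+\beta(z)y^2/2$ near the curve.

The flow of $-\nabla B$ carries $(3,0)$ around the curve to $(-2,0)$. Call this part of the curve the *return arc*. Along it $\dot z=-b'(z)$, and the linearized normal equation is $\dot y=-\beta(z)y$. Hence the flow carries $(3,y)$ to $(-2,P(y))$, where $P$ is smooth near zero, $P(0)=0$ and $P'(0)=1/4$.

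Fix $y_*>0$ so small that $1/5\le P'\le1/3$ on $[-2y_*,2y_*]$ and that the strip $[-3,4]\times[-2y_*,2y_*]$ lies in the neighborhood where the formula for $B$ holds. On this strip $B=b(x_1)$.

**Step 2. The channels.** Put $s_j=2^j$. For a large fixed $j_0$, define $y_{j_0}=y_*$ and
$$y_{j+1}+\kappa e^{-s_{j+1}}=P(y_j+\kappa e^{-s_{j+1}}),\qquad j\ge j_0 . \tag{20}$$
By induction, $y_j/6\le y_{j+1}\le y_j/2$. In particular $y_j\to0$ and $y_j\ge y_*s_j^{-3}$.

Let $I_j=[s_j^{-2},1-s_j^{-2}]$. Choose a smooth function $\ell_j$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that
$$0\le\ell_j'\le2,\qquad\ell_j'\ge1\ \text{on }I_j,\qquad|\ell_j''|\le Cs_j^2 .$$
The function $\sigma_j=s_j(1+\ell_j)$ increases from $s_j$ to $s_{j+1}$.

Let $\chi=\chi_0^4$, where $\chi_0\in C_c^\infty(-2,3)$, $0\le\chi_0\le1$, and $\chi_0=1$ on $[-1,2]$. By Young's inequality, for every $\delta'>0$,
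$$|\chi(z+t)-\chi(z)|\le\delta'\chi(z)+C_{\delta'}t^4 . \tag{21}$$
Define
$$A_j(x)=(x_2-y_j)e^{\sigma_j(x_1)}-\kappa,\qquad G_j(x)=\frac{\chi(x_1)}{s_j}\varphi(A_j(x)),\qquad F=B+\sum_{j\ge j_0}G_j .$$
For large $j_0$, the function $G_j$ vanishes unless $|x_2-y_j|\le y_j/10$. The supports are therefore disjoint, and their union is at a positive distance from the return arc. We have
$$\partial_1G_j=s_j^{-1}\chi'\varphi(A_j)+\ell_j'\,(A_j+\kappa)\varphi'(A_j),\qquad\partial_2G_j=s_j^{-1}\chi\,e^{\sigma_j}\varphi'(A_j). \tag{22}$$

It follows that, for $0<|x-x'|=t\le1/2$,
$$|G_j(x)-G_j(x')|\le C\min(s_j^{-1},e^{2s_j}t)\le C/\log(1/t).$$
For the last inequality, distinguish whether or not $s_j\ge\frac14\log(1/t)$. At most two channels contribute to $F(x)-F(x')$, so (11) holds. The function $F$ is bounded and does not depend on $p,q$.

**Step 3. Removing the noise.** Choose $\varepsilon\in(0,1]$ with $2(p-2q)-2q\varepsilon>1$ and $q\varepsilon\le1-p$. Put $\Delta_i=\rho_i(\xi^i-\nabla F^i(x^i))$. The martingale $\sum_{k_0\le i<k}\theta_i^{-1-\varepsilon}\Delta_i$ has second moment at most
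$$C_0\sum_{i\ge k_0}i^{-2(p-2q)+2q\varepsilon},$$
which tends to zero as $k_0\to\infty$. By Doob's inequality, for large $k_0$ its norm never exceeds $1/2$ with probability at least $1-\delta$. On this event, summation by parts gives
$$|M_k|\le\theta_k^{1+\varepsilon}\quad\text{for all }k\ge k_0,\qquad\text{where }M_k=\sum_{i\ge k}\Delta_i .$$
The rest of the proof is deterministic on this event.

Let $t_{k+1}=t_k+\rho_k$. Interpolate linearly the values $u(t_k)=x^k-M_k$ and $s(t_k)=\log(1/\theta_k)$, and put $\theta(t)=e^{-s(t)}$. On $(t_k,t_{k+1})$, with $x'=x^k$ and $\theta'=\theta_k$, relations (2) and (5) give
$$\dot u=-\nabla F_{\theta'}(x'),\qquad|x'-u|\le C\theta^{1+\varepsilon},\qquad|\theta'/\theta-1|\le C\theta^\varepsilon,\qquad0<\dot s\le C\theta^\varepsilon . \tag{23}$$
The coordinates of $u$ after the second are constant.

**Step 4. Velocities in a channel.** Relative to channel $j$, define
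$$v=\frac{u_2-y_j}\theta-\kappa,\qquad\tau=\sigma_j(u_1)-s .$$
Say that the curve is *in box $j$* if $-5/2\le u_1\le3$, $|v|\le\alpha$ and $|\tau|\le\gamma$. In that case $s_j-\gamma\le s\le2s_j+\gamma$. Below, $o(1)$ is uniform in the box as $j\to\infty$.

We claim that, in box $j$ with $j$ large,
$$\dot u_1=-b'(u_1)-\ell_j'(u_1)\Phi_\tau(v,\tau)+o(1), \tag{24}$$
$$\frac{d|v|}{dt}\le-\frac{\mu\,\chi(u_1)}{2s_j\theta^2}+C\theta^\varepsilon\qquad\text{if }|v|\ge\alpha/2 . \tag{25}$$

The other channels vanish within distance $cs_j^{-3}$ of $x'$. By (2) and the moment assumption on $|D\psi|$, their total contribution to $\nabla F_{\theta'}(x')$ is $O(\theta^2)$. The function $B$ contributes $b'(u_1)+o(1)$ to the first component. It contributes $O(\theta^2)$ to the second, since $\partial_2B=0$ on the strip.

The remaining contribution is $\mathbf E\nabla G_j(X)$, where $X=x'+\theta'\eta$. Since $|\nabla G_j|\le C\theta^{-2}$, the event $|\eta|>\theta^{-\varepsilon/4}$ contributes $O(\theta^2)$. On the complementary event,
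$$X=u+\theta\eta+O(\theta^{1+3\varepsilon/4}),\qquad|X_1-u_1|\le C\theta^{3/4}.$$
Therefore, on that event,
$$A_j(X)=e^\tau(v+\kappa+\eta_2)-\kappa+o(1),\qquad\theta e^{\sigma_j(X_1)}=e^\tau+o(1),\qquad\ell_j'(X_1)=\ell_j'(u_1)+o(1).$$
The first formula in (22) now gives (24).

The bounded variable $\theta e^{\sigma_j(X_1)}\varphi'(A_j(X))$ has integral $\Phi_v(v,\tau)+o(1)$ over the same event. Use (19), and (21) with a small fixed $\delta'$ and $t=O(\theta^{3/4})$. For $|v|\ge\alpha/2$ we obtain
$$\operatorname{sign}(v)\,\partial_2F_{\theta'}(x')\ge\frac{\mu\,\chi(u_1)}{2s_j\theta}-C\theta^2 .$$
Since $\dot v=\dot u_2/\theta+(v+\kappa)\dot s$, this proves (25).

From (19), (24) and the choice of $b$, there is $c_1>0$ such that, for large $j$,
$$\dot u_1\ge c_1\quad\text{if }u_1\notin(0,1)\ \text{ or }\ \tau\le-\gamma/2, \tag{26}$$
$$\dot u_1<0\quad\text{if }u_1\in I_j\ \text{ and }\ \tau\ge\gamma/2 . \tag{27}$$

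**Step 5. Passage through a channel.** Suppose that at some moment
$$-2\le u_1<3,\qquad|v|\le7\alpha/8,\qquad|\tau|\le\gamma_j,\qquad\text{where }\gamma/2\le\gamma_j\le3\gamma/4 . \tag{28}$$
Follow the curve until it reaches the boundary of the box. By (26), $u_1$ never falls below $-2$.

*Bound on $v$.* By (26), the total time during which $\chi(u_1)<1$ is at most $2/c_1$. At all other times, (25) makes $|v|$ decrease whenever $|v|\ge\alpha/2$. Hence $|v|\le7\alpha/8+o(1)$.

*Lower bound on $\tau$.* By (26), a time interval on which $\tau\le-\gamma/2$ has length at most $5/c_1$. On it $\sigma_j(u_1)$ does not decrease, while $s$ increases by $O(e^{-\varepsilon s_j})$. Hence $\tau\ge-\gamma_j-1/s_j$.

*Upper bound on $\tau$.* Put
$$\tilde\sigma(z)=s_j+\int_{I_j\cap(-\infty,z]}\sigma_j',\qquad\tilde\tau=\tilde\sigma(u_1)-s .$$
Then $0\le\tau-\tilde\tau\le4/s_j$. The function $\tilde\sigma$ is locally constant outside $I_j$, so by (27) $\tilde\tau$ does not increase while $\tilde\tau\ge\gamma/2$. Hence $\tau\le\gamma_j+4/s_j$.

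Since $s\to\infty$, the curve cannot remain in the box forever. For large $j$, these bounds show that it leaves through $u_1=3$.

**Step 6. Return to the next channel.** Let $v,\tau,\theta$ be the values at the exit. There $e^{-s_{j+1}}=\theta e^{-\tau}$, so
$$u_2=y_j+\kappa e^{-s_{j+1}}+\theta\big(v+\kappa(1-e^{-\tau})\big).$$
Near the return arc, (23) gives $\dot u=-\nabla B(u)+O(\theta^{1+\varepsilon})$. Indeed, the channels contribute $O(\theta^2)$, and $\nabla B_{\theta'}=\nabla B+O(\theta^2)$ because $\mathbf E\eta=0$.

By Gronwall's inequality and transversality, the curve follows the return arc and reaches $u_1=-2$ after a bounded time, at height $P(u_2)+o(\theta)$. Meanwhile $s$ increases by $O(\theta^\varepsilon)\le1/s_j$. By (20) and the mean value theorem, its coordinates relative to channel $j+1$ satisfy
$$v_{\rm new}=\lambda v-(1-\lambda)\kappa(1-e^{-\tau})+o(1),\qquad|\tau_{\rm new}|\le\gamma_j+5/s_j,$$
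for some $\lambda\in[1/5,1/3]$. Since $2|\kappa|\gamma\le\alpha/4$, we get
$$|v_{\rm new}|\le\alpha/3+\alpha/4+o(1)\le7\alpha/8 .$$
Thus (28) holds for $j+1$ with $\gamma_{j+1}=\gamma_j+5/s_j$, provided that this number is at most $3\gamma/4$.

**Step 7. Starting the cycle.** For large $k_0$, choose $j$ and $z\in[0,1]$ with $\sigma_j(z)=q\log k_0$. Take any $x^{k_0}$ whose first two coordinates are within distance $\alpha\theta_{k_0}/2$ of $(z,\,y_j+\kappa\theta_{k_0})$. Then (28) holds initially with $\gamma_j=\gamma/2$. Since $\sum_{i\ge j}5/s_i=10/s_j\le\gamma/4$, Steps 5 and 6 repeat indefinitely.

The trajectory is bounded, and its return paths converge to the return arc. Since $M_k\to0$ and the steps of $u$ tend to zero, every point of that arc is a cluster point of $\{x^k\}$, with the remaining coordinates fixed at their limits.

Near the arc, $F=B$, $\nabla B\ne0$ and $\nabla F^k\to\nabla B$ uniformly. Finally, $F^k\to F$ uniformly and $B$ is not constant on the arc, so $F^k(x^k)$ has no limit. □

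### 6.3 Proof of Theorem 4.2

We use a profile of two variables and set
$$\Phi(v,\tau)=\mathbf E\,\varphi\big(e^\tau(v+\eta_2),\,e^\tau\eta_3\big).$$
The polynomial $\varphi(w_1,w_2)=w_1^2-3w_2^2+w_2^4/3$ gives
$$\Phi(v,\tau)=e^{2\tau}v^2-2e^{2\tau}+e^{4\tau},$$
which satisfies (10).

Multiply $\varphi$ by a smooth radial cutoff of large radius. The new $\Phi$ is even in $v$ and is arbitrarily close to the old one in $C^2$ near the origin. It therefore satisfies the relations in (10) at some nearby point $(0,\tau_0)$. Replacing $\varphi(w)$ by $\varphi(e^{\tau_0}w)$, we obtain a profile in $C_c^\infty(R^2)$ that is even in each variable and satisfies (10).

Repeat the construction of Section 6.2 with $\kappa=0$ and
$$A_j(x)=e^{\sigma_j(x_1)}(x_2-y_j,\ x_3),\qquad G_j=s_j^{-1}\chi(x_1)\varphi(A_j).$$
The function $F$ is bounded, satisfies (11), and is even in $x_3$. Hence the exact gradient iteration preserves the plane $x_3=\dots=x_n=0$.

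In (22), the factors $(A_j+\kappa)\varphi'(A_j)$ and $\varphi'(A_j)$ become $\langle A_j,\nabla\varphi(A_j)\rangle$ and $\partial_1\varphi(A_j)$. On the invariant plane, Step 4 gives $A_j(X)=e^\tau(v+\eta_2,\eta_3)+o(1)$. Thus (24) and (25) hold with the present $\Phi$. Steps 5–7 then apply unchanged, with $M_k=0$, and give a cycling trajectory from a point $x^{k_0}$ of the plane.

For each $k<k_0$, the map $x\mapsto x-\rho_k\nabla F^k(x)$ of this plane is the identity plus a bounded continuous map. It is onto by Brouwer's fixed point theorem. Successive preimages of $x^{k_0}$ give the required point $x^1$. □
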